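\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Learning-to-Learn Against the Oracle Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Denevi, Ciliberto, Grazzi and Pontil showed how to learn the bias of a regularized algorithm from $T$ tasks with $n$ points each. Their excess transfer risk is of order $V\sqrt{\log n/n}+1/\sqrt T$, where $V^2$ is the variance of the tasks. The first term only bounds from above what the best bias achieves, and the gap can be large. We replace this term by the actual excess risk of the best bias and regularization parameter, for regularized empirical risk minimization or proximal SGD trained on $n/2$ points. The leading constant is one. The remainder is of order $\sqrt{\log(nT)/T}$, in any dimension and for any convex Lipschitz loss. The same estimator also satisfies a worst-case bound of order $V/\sqrt n+\sqrt{\log(nT)/(nT)}$. Using locally decodable codes, we prove that no method can match the oracle with a remainder below $n^{-o(1)}/\sqrt T$ when $T\ge n$. Our meta-algorithm solves a nonconvex problem, and we show that a polynomial-time method with such a guarantee would learn parities with noise.
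\end{abstract}

\section{Introduction}

In learning-to-learn (LTL), datasets from past tasks are used to choose the algorithm that will be run on future ones \cite{baxter,maurer05}. The choice is judged by its \emph{transfer risk}, the expected error on a new task from the same environment. A basic instance is the choice of a bias vector $h$, at which the inner algorithm starts or towards which it is regularized.

Denevi et al.\ \cite{source} studied this problem for linear prediction with an $L$-Lipschitz convex loss and inputs of norm at most $R$. Put $G=RL$, and let $w_\rho$ and $V^2$ be the mean and the variance of the tasks' optimal weight vectors. Their main theorem \cite[Sec.~5.3]{source} bounds the excess transfer risk of stochastic gradient descent (SGD) with a learned bias by
\begin{equation}\label{eq:source}
O\Big(GV\sqrt{\frac{1+\log n}{n}}+\frac{G\|w_\rho\|}{\sqrt T}\Big).
\end{equation}
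Their benchmark is the \emph{oracle bias}, which minimizes the transfer risk. The comparison is indirect: the first term of \eqref{eq:source} matches an upper bound on the oracle's excess risk. This leaves open whether one can approach the risk that the oracle really has, and how many tasks this takes.

\medskip\noindent{\bf Contributions.}
Let ${\rm OPT}_m$ be the smallest excess transfer risk of the inner algorithm trained on $m$ points, over biases $\|h\|\le B$ and regularization parameters $\lambda\ge G/(B\sqrt n)$. The inner algorithm may be regularized empirical risk minimization (ERM) or proximal SGD. Our main result, Thm.~\ref{thm:main}, gives an estimator whose excess transfer risk is at most
\begin{equation}\label{eq:ours}
\min\Big\{{\rm OPT}_{n/2}+20\,GB\sqrt{\frac{\Lambda}{T}},\quad
\frac{4GV}{\sqrt n}+22\,GB\sqrt{\frac{\Lambda}{nT}}\Big\},
\qquad \Lambda=\log(1+384n^2T).
\end{equation}
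The first bound makes no assumption on task similarity. The second needs $B\ge\max\{V,\|w_\rho\|\}$ and, like \eqref{eq:source}, a parameter tuned with $V$. It implies \eqref{eq:source} for all $n$ and $T$. One can also compete with ${\rm OPT}_{n-1}$, with remainder $14\,GB\sqrt{n/T}$.

Three further results explain the first bound. There are environments in which ${\rm OPT}_m=0$, while the mean $w_\rho$ and all minimizers of the meta-objective of \cite{source} have excess risk $\Omega(V/\sqrt n)$ (Prop.~\ref{prop:gap}). The remainder is optimal for $T\ge n$, up to a factor $n^{o(1)}\sqrt{\log T}$ (Thm.~\ref{thm:lower}). Thus the rate $1/\sqrt{nT}$, which is available against the variance bound, is impossible against the oracle. Finally, unlike the meta-algorithm of \cite{source}, ours is not computationally efficient, and under a standard assumption no method with this guarantee is (Thm.~\ref{thm:hard}).

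\medskip\noindent{\bf Paper Organization.}
Sec.~\ref{sec:prelim} fixes the setting and Sec.~\ref{sec:inner} describes the inner algorithms. Sec.~\ref{sec:gap} separates the oracle bias from the usual targets. Sec.~\ref{sec:main} contains the estimator and its analysis, and Sec.~\ref{sec:lower} the lower bounds. Open questions are listed in Sec.~\ref{sec:end}.

\medskip\noindent{\bf Previous Work.}
Khodak et al.\ \cite{khodak1,khodak2} learn an initialization and a step size by minimizing regret bounds. Denevi, Stamos and Pontil \cite{free} remove the need for tuning by running coin betting around a learned bias. In these works the leading term is again a measure of the spread of the task vectors, divided by $\sqrt n$. Remainders of order $1/\sqrt{nT}$ are familiar from online multi-task learning \cite{free,mtomd}. We therefore regard the second bound in \eqref{eq:ours} as a safeguard, and the first as the contribution.

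The transfer risk itself has been optimized for ridge regression \cite{mean,bai}, where it is a convex quadratic in $h$. Sharp results are also known for Gaussian environments \cite{konobeev}. For general losses the inner algorithm is nonlinear in $h$ and these arguments do not apply. Rademacher bounds for learned warm starts appear in \cite{sambharya}. Maurer's vector contraction inequality \cite{maurer16}, applied to the validation error in our setting, gives a remainder $GB\sqrt{n/T}$. We remove the factor $\sqrt n$, up to a logarithm, by changing the meta-objective.

Several ingredients are borrowed. We use the coin betting algorithm of \cite{op}, shifted as in \cite{free}, and a Reptile update \cite{reptile}. Unsquared norm penalties have been used for adaptation in \cite{duan,lawrence}. The lower bounds use the classical local decoder of Reed--Muller codes (see \cite{yekhanin}) and the standard representation of a parity as a sum of rectified linear units.

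\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{source}. A data point is a pair $z=(x,y)\in\R^d\times\R$, and $\|\cdot\|$ is the Euclidean norm. Two assumptions are in force throughout.

\begin{assumption}[Bounded Inputs]
All inputs satisfy $\|x\|\le R$.
\end{assumption}
\begin{assumption}[Lipschitz Loss]
Each function $\ell(\cdot,y):\R\to\R_+$ is convex and $L$-Lipschitz.
\end{assumption}

\noindent Hence $f_z(w)=\ell(\ip xw,y)$ is convex and $G$-Lipschitz, where $G=RL>0$.

\subsection{Single-Task Learning}
A task is a distribution $\mu$ of data points. Its risk is $\cR_\mu(w)=\E_{z\sim\mu}f_z(w)$, which we assume to have a minimizer. The one of least norm is $w_\mu$. For a dataset $Z$, we write $\cR_Z$ for the average of $f_z$ over $z\in Z$.

\subsection{Learning-to-Learn}
An environment is a distribution $\rho$ over tasks, with $\E_{\mu\sim\rho}\cR_\mu(0)<\infty$. For an algorithm $A$ trained on $m$ points, let
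\[
\cE_m(A)=\E_{\mu\sim\rho}\E_{Z\sim\mu^m}\cR_\mu(A(Z)),\qquad
\cE_\rho=\E_{\mu\sim\rho}\cR_\mu(w_\mu).
\]
The excess transfer risk is $\cE_m(A)-\cE_\rho$. When they exist, we put $w_\rho=\E w_\mu$ and $V^2=\E\|w_\mu-w_\rho\|^2$. A \emph{meta-learner} is a possibly randomized rule that returns an algorithm after seeing $T$ independent datasets $Z_t\sim\mu_t^n$, $\mu_t\sim\rho$. We take $n\ge2$ and $T$ even. Whenever $n/2$ is used as a sample size, $n$ is even too.

\section{Nonexpansive Algorithms with a Bias}\label{sec:inner}

It is convenient to replace the regularization parameter $\lambda$ by $s=G/\lambda$. For a fixed $B>0$, the oracle chooses from
\[
\Theta=\{\theta=(h,s):\ \|h\|\le B,\ 0\le s\le B\sqrt n\}.
\]
If $B\ge\max\{V,\|w_\rho\|\}$, this set contains the mean $w_\rho$ paired with the value of $\lambda$ prescribed in \cite{source}.

Write $\prox_f(u)=\argmin_w f(w)+\frac12\|w-u\|^2$. We consider two algorithms on a dataset $Z=(z_i)_{i=1}^m$. Each has an output $A_\theta(Z)$ and a last iterate $A^+_\theta(Z)$.
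\begin{itemize}
\item {\bf ERM.} $A_\theta(Z)=A_\theta^+(Z)=\prox_{(s/G)\cR_Z}(h)$. For $s>0$ this is the minimizer of $\cR_Z(w)+\frac\lambda2\|w-h\|^2$.
\item {\bf Proximal SGD.} Set $w_1=h$ and $w_{i+1}=\prox_{\eta f_{z_i}}(w_i)$, with $\eta=s/(Gm)$. Then $A_\theta(Z)=\frac1m\sum_{i=1}^m w_i$ and $A_\theta^+(Z)=w_{m+1}$.
\end{itemize}
The oracle inequality uses only the following properties.

\begin{definition}[Nonexpansive Family]\label{def:family}
A family $(A_{h,s})_{h\in\R^d,s\ge0}$ is nonexpansive if, on every dataset,
\begin{enumerate}
\item[(a)] $A_{h,0}=h$;
\item[(b)] $\|A_{h,s}-A_{h',s'}\|\le\|h-h'\|+|s-s'|$;
\item[(c)] $A_{h+v,s}=A_{h,s}+v$ whenever $v$ is orthogonal to all the inputs.
\end{enumerate}
\end{definition}

\noindent By (a) and (b), $\|A_\theta\|\le D:=2B\sqrt n$ for $\theta\in\Theta$. The next statement collects standard facts, which are proved in App.~\ref{app:inner}.

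\begin{proposition}[Properties of the Inner Algorithms]\label{prop:inner}
ERM and proximal SGD are nonexpansive families. For both, if $Z\sim\mu^m$ and $s>0$, then
\begin{align}
\E\,\cR_\mu(A_\theta)-\cR_\mu(w_\mu)&\le\frac\lambda2\,\E\big[\|w_\mu-h\|^2-\|w_\mu-A^+_\theta\|^2\big]+\frac{2G^2}{\lambda m},\label{eq:risk}\\
\E\|A_\theta-w_\mu\|^2&\le\|h-w_\mu\|^2+4s^2/m.\label{eq:moment}
\end{align}
Eq.~\eqref{eq:moment} also holds for $s=0$.
\end{proposition}

The inner algorithm of \cite{source} takes explicit subgradient steps. Its iterates are $w^{(1)}=h$ and
\begin{equation}\label{eq:sgd}
w^{(i+1)}=h-\frac1{\lambda i}\sum_{j\le i}g_j,\qquad g_j\in\partial f_{z_j}(w^{(j)}),
\end{equation}
and its output is $\bar w_\theta=\frac1n\sum_{i\le n}w^{(i)}$. For a nonsmooth loss this map can be discontinuous in $h$. We treat it separately in Cor.~\ref{cor:sgd}.

\section{The Advantage of the Oracle Bias}\label{sec:gap}

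The meta-algorithm of \cite{source} aims at a minimizer of
\begin{equation}\label{eq:old}
h\mapsto\E_{\mu\sim\rho}\E_{Z\sim\mu^n}\min_w\Big\{\cR_Z(w)+\frac\lambda2\|w-h\|^2\Big\}.
\end{equation}
Every task attracts this minimizer, even a task that the inner algorithm would solve without help. The tasks that need an accurate bias then suffer.

\begin{proposition}[Gap Between the Oracle and the Usual Targets]\label{prop:gap}
For every $n$ there is an environment with the absolute loss, $G=1$, $V=\sqrt2/3$, $\|w_\rho\|=2/3$ and $\cE_\rho=0$, in which the following hold.
\begin{enumerate}
\item With $h=0$ and $\lambda=1$, ERM has transfer risk $0$ at every sample size. Algorithm \eqref{eq:sgd}, using the subgradient $0$ at the kink, has transfer risk at most $(1+\log n)/n$.
\item Let $h$ be $w_\rho$, or a minimizer of \eqref{eq:old} for any $\lambda>0$. Every algorithm whose output lies in $h+{\rm span}(x_1,\dots,x_n)$ has transfer risk at least $1/(12\sqrt{2n})$.
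\end{enumerate}
\end{proposition}

\begin{proof}
Let $d=2n$ and $u=(1,\dots,1)/\sqrt d$. With probability $2/3$ the task is the point mass at $(u,1)$, so that $w_\mu=u$. Otherwise $x$ is a uniformly random basis vector and $y=0$, so that $w_\mu=0$.

With $h=0$ and $\lambda=1$, both algorithms return $0$ on the second task. On the first, ERM returns $u$. The iterates \eqref{eq:sgd} are $0,u,\frac12u,\frac23u,\dots$, and their errors sum to at most $1+\log n$.

For the second claim we first show that $\ip hu\ge1/2$. This is clear for $w_\rho=2u/3$. Let $N_j$ count the occurrences of the $j$th basis vector in a sample from the second task. Let $H_c$ be the function with $H_c(0)=0$ and $H_c'(v)={\rm sign}(v)\min\{\lambda|v|,c\}$. Then \eqref{eq:old} equals
\[
\tfrac23H_1(\ip hu-1)+\tfrac13\textstyle\sum_j\E H_{N_j/n}(h_j).
\]
This is convex and invariant under permutations of the coordinates. So if $h$ is a minimizer, then $\ip hu u$ is one too. Along the line $\alpha u$, the derivative at any $\alpha\le1/2$ is at most $-\frac23\min\{\lambda/2,1\}+\frac13\min\{\lambda/2,1/\sqrt d\}<0$. Hence $\ip hu\ge1/2$.

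On the second task, each coordinate is unobserved with probability $(1-1/d)^n\ge1/2$, and the output then equals $h$ in that coordinate. The transfer risk is therefore at least $\|h\|_1/(6d)\ge\ip hu/(6\sqrt d)\ge1/(12\sqrt d)$.
\end{proof}

In this environment \eqref{eq:source} does not fall below order $1/\sqrt n$, however many tasks are observed. The first bound in \eqref{eq:ours}, with $B=1$, tends to zero as $T$ grows.

\section{Competing with the Oracle}\label{sec:main}

Fix a nonexpansive family and an integer $1\le k\le n/2$. We split each dataset $Z$ into its first $m=n-k$ points $Z'$ and its last $k$ points $Z''$. Let
\[
\Lambda=\log(1+384n^2T),\qquad \tau=G\sqrt{\min\{1,\Lambda/k\}}.
\]
Note that $\tau\ge G/\sqrt k\ge G\sqrt{2/n}$.

\subsection{The Meta-Objective}

The validation error $\cR_{Z''}(A_\theta(Z'))$ is an unbiased estimate of $\cE_m(A_\theta)$. It is a $G$-Lipschitz function of an $n$-dimensional projection of $h$, which leads to a uniform deviation bound of order $GB\sqrt{n/T}$. However, $k$ fresh points can repair a displacement of length $r$ at a cost of about $\tau r$. If the inner algorithm makes this repair, the relevant Lipschitz constant drops from $G$ to $\tau$. Alg.~\ref{alg:inner} does so by coin betting. Combined with proximal SGD, it makes one pass over the data and stores $O(d)$ numbers.

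\begin{algorithm}[ht]
\caption{Within-Task Algorithm $\hat A_\theta$}\label{alg:inner}
\begin{enumerate}
\item Compute $w=A_\theta(Z')$. If $k\le\Lambda$, return $w$.
\item Otherwise let $\epsilon=kB/\sqrt{nT}$. For $i=1,\dots,k$, set
\[
v_i=\frac1i\Big(\epsilon+\sum_{j<i}\ip{g_j}{v_j}\Big)\sum_{j<i}g_j,
\qquad g_i\in-\frac1G\,\partial f_{z_{m+i}}(w+v_i).
\]
\item Return $w+\frac1k\sum_{i=1}^k v_i$.
\end{enumerate}
\end{algorithm}

Step 2 is the algorithm of Orabona and P\'al. They prove \cite[Cor.~5]{op} that, for any vectors with $\|g_i\|\le1$ and any $v$,
\begin{equation}\label{eq:kt}
\sum_{i=1}^k\ip{g_i}{v-v_i}\le\|v\|\sqrt{k\log\big(1+24k^2\|v\|^2/\epsilon^2\big)}+\epsilon.
\end{equation}

Let $P_Z$ be the orthogonal projection onto the span of all $n$ inputs of $Z$. Our meta-objective is a Lipschitz envelope of the validation error:
\[
\cL_Z(\theta)=\min_{\|u\|\le D}\Big\{\cR_{Z''}(u)+\tau\|u-P_ZA_\theta(Z')\|\Big\},\qquad
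\Phi(\theta)=\E_{\mu\sim\rho}\E_{Z\sim\mu^n}\cL_Z(\theta).
\]
It lies below the transfer risk of $A_\theta$ and, up to a small term, above that of $\hat A_\theta$.

\begin{proposition}[Properties of $\cL_Z$]\label{prop:proxy}
Let $\theta=(h,s)$ and $\theta'=(h',s')$ belong to $\Theta$, and let $\|v\|\le D$. Then
\begin{gather}
|\cL_Z(\theta)-\cL_Z(\theta')|\le\tau\big\|P_Z\big(A_\theta(Z')-A_{\theta'}(Z')\big)\big\|\le\tau\big(\|P_Z(h-h')\|+|s-s'|\big),\label{eq:lip}\\
\cL_Z(\theta)\le\cR_{Z''}(v)+\tau\|v-A_\theta(Z')\|,\label{eq:compare}\\
\cE_n(\hat A_\theta)-\frac{GB}{\sqrt{nT}}\ \le\ \Phi(\theta)\ \le\ \cE_m(A_\theta).\label{eq:sandwich}
\end{gather}
\end{proposition}

\begin{proof}
Write $P=P_Z$ and $w=A_\theta(Z')$. The first inequality in \eqref{eq:lip} is the triangle inequality. Def.~\ref{def:family}(c) gives $PA_{h,s}=PA_{Ph,s}$, so the second follows from (b). For \eqref{eq:compare}, take $u=Pv$ and use $\cR_{Z''}(Pv)=\cR_{Z''}(v)$. Choosing $v=w$, which is independent of $Z''$ given $\mu$, proves the right half of \eqref{eq:sandwich}.

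For the left half, let $u$ attain the minimum in $\cL_Z(\theta)$ and put $v^*=u-Pw$. The vectors $w+v^*$ and $u$ make the same predictions on $Z$. Hence
\[
\cL_Z(\theta)=\cR_{Z''}(w+v^*)+\tau\|v^*\|.
\]
If $k\le\Lambda$, then $\tau=G$, so $\cL_Z(\theta)\ge\cR_{Z''}(w)$ and it suffices to take expectations. Otherwise, note that $\|v^*\|\le2D$, so $24k^2\|v^*\|^2/\epsilon^2\le384n^2T$. By convexity and \eqref{eq:kt},
\[
\frac1k\sum_{i=1}^kf_{z_{m+i}}(w+v_i)\le\cR_{Z''}(w+v^*)+\tau\|v^*\|+\frac{G\epsilon}k=\cL_Z(\theta)+\frac{GB}{\sqrt{nT}}.
\]
Given $\mu$, the vector $w+v_i$ is independent of $z_{m+i}$. By Jensen's inequality, the expectation of the left side is at least $\cE_n(\hat A_\theta)$.
\end{proof}

\subsection{The Meta-Algorithm}

Alg.~\ref{alg:meta} builds two candidates from the first half of the tasks and compares them on the second half. The first candidate gives the oracle inequality. The second comes from a Reptile update and gives the worst-case bound. For a family other than ERM and proximal SGD, we set $A^+=A$.

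\begin{algorithm}[ht]
\caption{Meta-Algorithm, with Inputs $B$, $k$ and $s_0\in(0,B\sqrt n]$}\label{alg:meta}
\begin{enumerate}
\item Let $\theta_1$ minimize $\hat\Phi(\theta)=\frac2T\sum_{t\le T/2}\cL_{Z_t}(\theta)$ over $\Theta$.
\item Set $h_1=0$. For $t\le T/2$, let $h_{t+1}$ be the projection of $\frac12\big(h_t+A^+_{h_t,s_0}(Z_t')\big)$ onto $\{\|h\|\le B\}$. Draw $\hat t$ uniformly from $\{1,\dots,T/2\}$ and put $\theta_2=(h_{\hat t},s_0)$.
\item Let $\hat\theta$ minimize $\sum_{t>T/2}\cL_{Z_t}(\theta)$ over $\{\theta_1,\theta_2\}$. Return $\hat A=\hat A_{\hat\theta}$.
\end{enumerate}
\end{algorithm}

\subsection{Statistical Analysis}

We start with the first candidate.

\begin{proposition}[Estimation Error of $\theta_1$]\label{prop:unif}
We have $\E\,\Phi(\theta_1)\le\inf_\Theta\Phi+6\tau B\sqrt{2n/T}$.
\end{proposition}

\begin{proof}
We use the following inequality \cite[Thm.~3]{maurer16}. Let $\psi_t$ be real functions and $\varphi_t$ be $\R^K$-valued functions on a countable set, with $\psi_t(\theta)-\psi_t(\theta')\le\|\varphi_t(\theta)-\varphi_t(\theta')\|$. Then
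\[
\E\sup_\theta\sum_t\varepsilon_t\psi_t(\theta)\le\sqrt2\,\E\sup_\theta\sum_{t,j}\varepsilon_{tj}\varphi_t(\theta)_j,
\]
where all the $\varepsilon$'s are independent uniform signs. By continuity we may replace $\Theta$ with a countable dense subset.

Let $T_1=T/2$ and condition on the data. By \eqref{eq:lip}, the inequality applies to $\psi_t=\cL_{Z_t}$ and $\varphi_t(h,s)=\sqrt2\,\tau(P_{Z_t}h,s)$. With independent sign vectors $\xi_t\in\{\pm1\}^d$, it gives
\[
\E\sup_\Theta\sum_{t\le T_1}\varepsilon_t\cL_{Z_t}(\theta)
\le2\tau\Big(B\,\E\Big\|\sum_tP_{Z_t}\xi_t\Big\|+B\sqrt n\,\E\Big(\sum_t\varepsilon_t\Big)_+\Big)\le3\tau B\sqrt{nT_1}.
\]
Here we used $\E\|\sum_tP_{Z_t}\xi_t\|^2=\sum_t{\rm tr}\,P_{Z_t}\le nT_1$ and $\E(\sum_t\varepsilon_t)_+\le\sqrt{T_1}/2$. Symmetrization yields $\E\sup_\Theta(\Phi-\hat\Phi)\le6\tau B\sqrt{n/T_1}$. Finally, $\E\,\hat\Phi(\theta_1)\le\inf_\Theta\Phi$.
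\end{proof}

\begin{theorem}[Transfer Risk of the Output of Alg.~\ref{alg:meta}]\label{thm:main}
Let $1\le k\le n/2$. Expectations are over the training datasets and $\hat t$.
\begin{enumerate}
\item {\bf Oracle Inequality.} For every nonexpansive family, every environment and every $s_0$,
\[
\E\,\cE_n(\hat A)\le\inf_{\theta\in\Theta}\cE_{n-k}(A_\theta)+14\,GB\sqrt{\frac nk\cdot\frac{\min\{k,\Lambda\}}T}.
\]
\item {\bf Worst-Case Bound.} Suppose also that the family is ERM or proximal SGD, that $B\ge\max\{V,\|w_\rho\|\}$, and that $s_0^2=\frac{n-k}2(V^2+2B^2/T)$. Then
\[
\E\,\cE_n(\hat A)-\cE_\rho\le\frac{4GV}{\sqrt n}+15\,GB\sqrt{\frac{\min\{k,\Lambda\}}{kT}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi^*=\min\{\Phi(\theta_1),\Phi(\theta_2)\}$. We write $\E\,\cE_n(\hat A)={\rm I}+{\rm II}+{\rm III}$, where
\[
{\rm I}=\E\big[\cE_n(\hat A_{\hat\theta})-\Phi(\hat\theta)\big],\qquad
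{\rm II}=\E\big[\Phi(\hat\theta)-\Phi^*\big],\qquad {\rm III}=\E\,\Phi^*.
\]
By \eqref{eq:sandwich}, ${\rm I}\le GB/\sqrt{nT}\le\tau B/\sqrt{2T}$.

To bound II, condition on $\theta_1$ and $\theta_2$. The variables $X_t=\cL_{Z_t}(\theta_1)-\cL_{Z_t}(\theta_2)$, $t>T/2$, are i.i.d.\ with mean $\Phi(\theta_1)-\Phi(\theta_2)$. If the worse candidate is chosen, their average $\bar X$ is zero or has the sign opposite to its mean. In all cases, therefore, $\Phi(\hat\theta)-\Phi^*\le|\bar X-\E\bar X|$. By \eqref{eq:lip},
\[
{\rm II}\le\tau M\sqrt{2/T},\qquad
M^2=\sup_{\theta,\theta'\in\Theta}\E_{\mu\sim\rho}\E_{Z'\sim\mu^m}\|A_\theta(Z')-A_{\theta'}(Z')\|^2.
\]

\emph{Part 1.} Def.~\ref{def:family}(b) gives $M\le3B\sqrt n$, and Prop.~\ref{prop:unif} bounds III. Since $\frac12+9\sqrt2<14$, we obtain
\begin{equation}\label{eq:master}
\E\,\cE_n(\hat A)\le\inf_\Theta\Phi+14\,\tau B\sqrt{n/T}.
\end{equation}
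The right half of \eqref{eq:sandwich} completes this part.

\emph{Part 2.} Let $W^2=V^2+2B^2/T\le2B^2$. Then $s_0=W\sqrt{m/2}\le B\sqrt n$, as the algorithm requires. For $\theta\in\Theta$, averaging \eqref{eq:moment} over $\mu$ gives $\E\|A_\theta-w_\mu\|^2\le V^2+4B^2+8B^2\le13B^2$. Hence $M\le2\sqrt{13}\,B$.

To bound III, put $\delta_t=A^+_{h_t,s_0}(Z_t')-h_t$. Then
\begin{align*}
\tfrac12\big(\|w_{\mu_t}-h_t\|^2-\|w_{\mu_t}-h_t-\delta_t\|^2\big)
&=\ip{\delta_t}{w_{\mu_t}-h_t}-\tfrac12\|\delta_t\|^2\\
&\le\|w_{\mu_t}-w_\rho\|^2+\ip{\delta_t}{w_\rho-h_t}-\tfrac14\|\delta_t\|^2\\
&\le\|w_{\mu_t}-w_\rho\|^2+\|h_t-w_\rho\|^2-\|h_{t+1}-w_\rho\|^2.
\end{align*}
The last step holds because the projection does not increase the distance to $w_\rho$. Since $h_t$ is independent of $(\mu_t,Z_t)$, we can insert this bound in \eqref{eq:risk} and average over $t\le T/2$. Together with \eqref{eq:sandwich}, this gives
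\[
{\rm III}-\cE_\rho\le\E\,\cE_m(A_{\theta_2})-\cE_\rho\le\frac{GW^2}{s_0}+\frac{2Gs_0}m\le\frac{4GW}{\sqrt n}\le\frac{4GV}{\sqrt n}+\frac{4\tau B}{\sqrt T}.
\]
We add the three terms and use $1/\sqrt2+2\sqrt{26}+4<15$.
\end{proof}

The choice $k=n/2$ gives \eqref{eq:ours}. To recover \eqref{eq:source}, take $k=\lfloor n/2\rfloor$ and $B=\max\{V,\|w_\rho\|\}$. Then
\[
\frac{\tau B}{\sqrt T}\le\frac{G\|w_\rho\|}{\sqrt T}+GV\sqrt{\frac{3\Lambda}{nT}},\qquad \frac\Lambda T=O(1+\log n).
\]

The oracle in Part 1 is trained on $n-k$ points. Any fixed ratio $k/n$ changes only the constant in the remainder. At the other extreme, $k=1$, no correction is made, and we compete with the oracle on $n-1$ points at rate $\sqrt{n/T}$.

We can also compare with the explicit SGD of \cite{source}, trained on all $n$ points. The price is an additive term that equals, up to logarithms, the estimation error in \cite[Prop.~1]{source}.

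\begin{corollary}[Comparison with Explicit SGD]\label{cor:sgd}
Run Alg.~\ref{alg:meta} with ERM and $k=n/2$. Then
\[
\E\,\cE_n(\hat A)\le\inf_{\|h\|\le B,\ \lambda\ge G/(B\sqrt n)}\Big\{\cE_n(\bar w_{h,G/\lambda})+\frac{8G^2\Lambda}{\lambda n}\Big\}+20\,GB\sqrt{\frac\Lambda T}.
\]
\end{corollary}

\begin{proof}
Fix $\theta=(h,s)$ with $s=G/\lambda$, and fix $\mu$. Let $w^*$ minimize $F=\cR_\mu+\frac\lambda2\|\cdot-h\|^2$. Let $v$ be the output $\bar w_\theta$ on a sample from $\mu^n$ that is independent of $Z$. By \eqref{eq:sgd}, $\|v\|\le B+s\le D$.

It is shown in \cite[App.~F]{source} that
\[
\E F(v)\le\E\min_w\Big\{\cR_Z(w)+\frac\lambda2\|w-h\|^2\Big\}+\frac{2G^2(1+\log n)}{\lambda n}.
\]
The first term on the right is at most $F(w^*)$. Strong convexity then gives $\E\|v-w^*\|^2\le4s^2(1+\log n)/n$. Eq.~\eqref{eq:erm} in App.~\ref{app:inner}, with $u=w^*$, gives $\E\|A_\theta(Z')-w^*\|^2\le8s^2/n$. Thus $\E\|v-A_\theta(Z')\|\le5s\sqrt{\Lambda/n}$. By \eqref{eq:compare}, $\Phi(\theta)\le\cE_n(\bar w_\theta)+5\sqrt2\,Gs\Lambda/n$. Now apply \eqref{eq:master}.
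\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section the loss is the absolute loss, $R=G=2$, and $A_\theta$ is ERM. The results apply to all meta-learners, whatever inner algorithm they return.

Both proofs use tasks on which ERM reads a bit stored in its bias. The bit determines the optimal weight along one direction, where the labels are too noisy to reveal it. Let $q$ and $n$ be integers with $n\ge q^{12}$ and $\log n\le\sqrt q$. Put
\[
J=\lfloor n/q^{12}\rfloor,\qquad \lambda=\frac1{8Jq^4},\qquad
\alpha=\frac{\sqrt J}{4q^{3/2}},\qquad \beta=\frac1{8\sqrt n},\qquad
\Delta=\alpha\beta\ge\frac{q^{-15/2}}{46}.
\]
Fix a finite set $\Omega$ and a function $\chi:\{0,\dots,q^2-1\}\to\{\pm1\}$. A \emph{query} is a tuple $S=(S_1,\dots,S_J)$ of disjoint subsets of $\Omega$, each of size at most $q$. A word $a\in\{0,\dots,q-1\}^\Omega$ \emph{decodes to} $\hat\sigma$ on $S$ if $\chi(\sum_{\omega\in S_b}a_\omega)=\hat\sigma$ for every $b$. The following lemma is proved in App.~\ref{app:decode}.

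\begin{lemma}[ERM as a Decoder]\label{lem:decode}
Let $q$ exceed a universal constant, and let $d=1+|\Omega|+Jq^2$. There are a unit vector $e_0\in\R^d$, an explicit task $\mu_{S,\sigma}$ for each query $S$ and sign $\sigma$, and a bias $h_a$ of norm $q^4\|a\|$ for each word $a$, with these properties.
\begin{enumerate}
\item[(a)] On $\mu_{S,\sigma}$, every $w$ has excess risk at least $\beta|\ip w{e_0}-\sigma\alpha|$.
\item[(b)] The total variation distance between $\mu^n_{S,+1}$ and $\mu^n_{S,-1}$ is at most $1/4$.
\item[(c)] Suppose that $a$ decodes to $\hat\sigma$ on $S$ and that $n/2\le m\le n$. ERM with bias $h_a$ and parameter $\lambda$, trained on $m$ points from $\mu_{S,\sigma}$, has expected excess risk at most $2\Delta\mathbf 1\{\hat\sigma\ne\sigma\}+e^{-\sqrt q}$.
\end{enumerate}
\end{lemma}

\subsection{The Number of Tasks}

We store $2T$ bits in a bias of norm about $\sqrt T$. Each bit must be readable from $J$ disjoint small sets of coordinates, which is what a locally decodable code provides.

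\begin{theorem}[The Remainder Is Nearly Optimal]\label{thm:lower}
Let $n$ exceed a universal constant, let $T\ge n$ and let $B>0$. There is a finite set of environments, in a suitable dimension, such that each of them satisfies
\[
\inf_{\theta\in\Theta}\cE_m(A_\theta)-\cE_\rho\le n^{-\log n}\,\frac{GB}{\sqrt T}\qquad\text{for all }n/2\le m\le n,
\]
while, for every meta-learner, its output $\hat A$ satisfies in at least one of them
\[
\E\,\cE_n(\hat A)-\cE_\rho\ge e^{-14\sqrt{\log n\log\log n}}\,\frac{GB}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
Multiplying the labels, the bias and $1/\lambda$ by a positive number multiplies the ERM solution and all risks by that number. It is therefore enough to treat one value of $B$.

Let $\psi=\sqrt{\log n\log\log n}$ and choose a prime $q\in[e^\psi,2e^\psi]$. Let $r$ be the least integer with $q^{r-1}\ge n$. Then $q^r\le nq^2$ and $r\le2+\log n/\psi$, so $r\log(2r)\le(\frac12+o(1))\psi$. For large $n$ we thus have
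\[
(2r)^r\le q,\qquad q^{12}\le n,\qquad \log^2n\le\sqrt q.
\]

\emph{The code.} Fix $\Gamma\subset\mathbb F_q$ of size $\kappa=\lceil(q-1)/r\rceil\ge q/(2r)$. Every function $\Gamma^r\to\{0,1\}$ extends to a polynomial $\pi$ on $\mathbb F_q^r$ of degree less than $\kappa$ in each variable. Its total degree is at most $r(\kappa-1)\le q-2$. Hence $\pi$ sums to zero over every line.

Let $\Omega$ consist of $\lceil2T/\kappa^r\rceil$ disjoint copies of $\mathbb F_q^r$, and let $\Omega_0$ be the union of the copies of $\Gamma^r$. Then
\[
|\Omega_0|\ge2T,\qquad |\Omega|\le2T(2r)^r+q^r\le2q^2T.
\]
Given $\sigma\in\{\pm1\}^{\Omega_0}$, encode $+1$ as $0$ and $-1$ as $1$, and extend to a polynomial in each copy. This defines a word $a(\sigma)\in\{0,\dots,q-1\}^\Omega$.

At least $q^{r-1}\ge J$ lines pass through each $\omega\in\Omega_0$. Choose $J$ of them and delete $\omega$ from each. The result is a query $S(\omega)$ that does not depend on $\sigma$. Let $\chi(K)=+1$ exactly when $q$ divides $K$. The sum of $a(\sigma)$ over each set of $S(\omega)$ is congruent to $-a(\sigma)_\omega$ modulo $q$. So $a(\sigma)$ decodes to $\sigma_\omega$ on $S(\omega)$.

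\emph{The oracle.} The environment $\rho_\sigma$ draws $\omega$ uniformly from $\Omega_0$ and returns $\mu_{S(\omega),\sigma_\omega}$. Take $B=2q^6\sqrt T$, so that $GB/\sqrt T=4q^6$. We have $\|h_{a(\sigma)}\|\le q^5\sqrt{|\Omega|}\le B$ and $G/\lambda=16Jq^4\le n\le B\sqrt n$. These parameters thus lie in $\Theta$. By Lemma~\ref{lem:decode}(c), their excess risk is at most $e^{-\sqrt q}\le n^{-\log n}$.

\emph{The meta-learner.} Draw $\sigma$ uniformly. With probability at least $1/2$, the index $\omega$ of the test task differs from all $T$ training indices. Condition on such indices, on the training data and on the learner's randomness. Then $\sigma_\omega$ is still uniform. Since $|v-\alpha|+|v+\alpha|\ge2\alpha$ for all real $v$, parts (a) and (b) of the lemma show that the conditional expected excess risk is at least $\frac34\Delta$. So for some $\sigma$ the excess transfer risk is at least
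\[
\frac38\Delta\ge\frac{q^{-27/2}}{492}\cdot\frac{GB}{\sqrt T}.
\]
For large $n$, the first factor exceeds $e^{-14\psi}$.
\end{proof}

The oracle's excess risk is negligible in this construction. The conclusion therefore persists if one only asks to compete with a constant multiple of it.

\subsection{The Running Time}

We use the decision version of learning parities with noise \cite{bfkl}.

\begin{assumption}[Noisy Parities Are Hard]\label{asm:lpn}
Let $a\in\{0,1\}^\nu$ be uniform and hidden. Consider independent pairs $(S,\sigma)$, where $S\subseteq\{1,\dots,\nu\}$ is uniform and $\sigma$ is $(-1)^{\sum_{\omega\in S}a_\omega}$, flipped with probability $1/10$. No randomized algorithm running in time ${\rm poly}(\nu)$ distinguishes them from uniformly random pairs with constant advantage for all large $\nu$.
\end{assumption}

\begin{theorem}[No Efficient Oracle Inequality]\label{thm:hard}
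Let Asm.~\ref{asm:lpn} hold. Fix $C,c>0$ and integers $m=m(n)\in[n/2,n]$. No meta-learner that runs, together with its output $\hat A$, in time polynomial in the size of the data and in $B$ can guarantee
\[
\E\,\cE_n(\hat A)\le\inf_{\theta\in\Theta}\cE_m(A_\theta)+C(ndB)^CT^{-c}
\]
for all $n,d,T$, all $B\ge1$ and all environments with rational data.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:decode} with $q=\nu^2$, $n=q^{12}$, $\Omega=\{1,\dots,\nu\}$ and $\chi(K)=(-1)^K$. Then $J=1$, so a query is a single set. The tasks of App.~\ref{app:decode} have rational data and can be sampled in time ${\rm poly}(\nu)$. With $B=q^5$, we have $(h_a,G/\lambda)\in\Theta$ for every $a\in\{0,1\}^\nu$.

Let the environment return $\mu_{S,\sigma}$, where $(S,\sigma)$ is a noisy parity example. By part (c) of the lemma, the oracle has excess risk at most $\Delta/5+e^{-\sqrt q}$. For large $\nu$ and a suitable $T={\rm poly}(\nu)$, the supposed meta-learner has excess risk at most $\Delta/4$. By part (a), the sign of $\ip{\hat A(Z)}{e_0}$ then differs from the sign $\sigma$ of the test task with probability at most $1/4$.

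The distinguisher simulates the training tasks from $T$ pairs. It takes one more pair $(S,\sigma)$, runs $\hat A$ on a sample from $\mu_{S,+1}$, and accepts if the resulting sign equals $\sigma$. For noisy parities, this sample has the wrong law only when $\sigma=-1$, which has probability at most $1/2$. By part (b), the acceptance probability is at least $1-\frac14-\frac18=\frac58$. For uniform pairs it is $\frac12$. This contradicts Asm.~\ref{asm:lpn}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

The variance term in the bound of \cite{source} can be replaced by the true excess risk of the oracle, with essentially the same dependence on the number of tasks. That dependence is then nearly optimal, and the stronger guarantee has a computational price.

Several questions remain. We do not know whether the remainder $\sqrt{\Lambda/T}$ is attainable against ERM trained on $n-1$ points, or whether the additive term in Cor.~\ref{cor:sgd} is needed. Our upper and lower bounds differ by a factor $n^{o(1)}\sqrt{\log T}$. It would also be useful to identify natural environments in which $\hat\Phi$ can be minimized efficiently.

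\appendix
\section*{Appendix}
App.~\ref{app:inner} verifies the properties of the two inner algorithms. App.~\ref{app:decode} constructs and analyzes the tasks used in the lower bounds.

\section{Proof of Prop.~\ref{prop:inner}}\label{app:inner}

{\bf Nonexpansiveness.} Let $f$ be convex and $G$-Lipschitz, and let $\eta,\eta'\ge0$. If $w=\prox_{\eta f}(u)$, then $u=w+\eta g$ for some $g\in\partial f(w)$. Hence $w=\prox_{\eta'f}(u+(\eta'-\eta)g)$. Proximal maps are $1$-Lipschitz, so
\[
\|\prox_{\eta f}(u)-\prox_{\eta'f}(u')\|\le\|u-u'\|+G|\eta-\eta'|.
\]
One application gives Def.~\ref{def:family}(b) for ERM. At most $m$ applications give it for each iterate of proximal SGD, and so for their average. Property (a) is immediate. Property (c) holds because the losses are invariant under translations orthogonal to the inputs.

\medskip\noindent{\bf ERM.} Let $w=A_\theta(Z)$, and let $w'$ be the solution after one point is replaced. Adding the strong convexity inequalities of the two objectives gives $\lambda\|w-w'\|^2\le2G\|w-w'\|/m$. The usual stability argument \cite{be} then yields $\E[\cR_\mu(w)-\cR_Z(w)]\le2G^2/(\lambda m)$. Using strong convexity once more, for every fixed $u$,
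\begin{equation}\label{eq:erm}
\E\Big[\cR_\mu(w)+\frac\lambda2\|w-h\|^2+\frac\lambda2\|w-u\|^2\Big]\le\cR_\mu(u)+\frac\lambda2\|u-h\|^2+\frac{2G^2}{\lambda m}.
\end{equation}
Taking $u=w_\mu$ gives \eqref{eq:risk}. Since $\cR_\mu(w)\ge\cR_\mu(w_\mu)$, it also gives \eqref{eq:moment}.

\medskip\noindent{\bf Proximal SGD.} Here $\eta=1/(\lambda m)$. The optimality of $w_{i+1}$ gives
\[
f_{z_i}(w_{i+1})-f_{z_i}(w_\mu)\le\frac1{2\eta}\big(\|w_\mu-w_i\|^2-\|w_\mu-w_{i+1}\|^2-\|w_i-w_{i+1}\|^2\big).
\]
Also, $f_{z_i}(w_i)-f_{z_i}(w_{i+1})\le\|w_i-w_{i+1}\|^2/(2\eta)+\eta G^2/2$. We add these and use the independence of $w_i$ and $z_i$:
\[
0\le\E\,\cR_\mu(w_i)-\cR_\mu(w_\mu)\le\frac1{2\eta}\E\big[\|w_\mu-w_i\|^2-\|w_\mu-w_{i+1}\|^2\big]+\frac{\eta G^2}2.
\]
Averaging over $i$ and applying Jensen's inequality gives \eqref{eq:risk}. Partial sums give $\E\|w_i-w_\mu\|^2\le\|h-w_\mu\|^2+s^2/m$ for every $i$, and \eqref{eq:moment} follows by convexity. \qed

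\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

\subsection{Construction of the Tasks}

Put $Q=q^2$, $p=JQ$ and $\gamma=(Jq^3)^{-1/2}$. Then $\alpha=\gamma J/4$ and $1/\lambda=8pQ$. Set $\chi(-1)=\chi(-2)=0$ and $c_j=\chi(j)-2\chi(j-1)+\chi(j-2)$ for $0\le j<Q$. We have $|c_j|\le4$, and summing the second differences twice gives
\begin{equation}\label{eq:relu}
\chi(K)=\sum_{j=0}^{Q-1}c_j(K-j+1)_+,\qquad K=0,\dots,Q-1.
\end{equation}

Name the basis vectors of $\R^d$ as $e_0$, $(e_\omega)_{\omega\in\Omega}$ and $(e_{b,j})_{1\le b\le J,\,0\le j<Q}$. Define
\[
h_a=q^4\sum_{\omega\in\Omega}a_\omega e_\omega,\qquad
x_{b,j}=e_{b,j}+q^{-4}\sum_{\omega\in S_b}e_\omega-\gamma c_je_0.
\]
For large $q$ we have $\|x_{b,j}\|\le2$. The task $\mu_{S,\sigma}$ is an equal mixture of two parts.
\begin{itemize}
\item The input is $e_0$. The label is $\sigma\alpha$ with probability $\frac12+\beta$, and $-\sigma\alpha$ otherwise.
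\item The input is $x_{b,j}$, for a uniform pair $(b,j)$. A fair coin chooses the left or the right endpoint of $I_j=[-1,j-1]$ as the label.
\end{itemize}

\subsection{Parts (a) and (b)}

The $p+1$ inputs are linearly independent, so the risk can be minimized separately at each of them. At $x_{b,j}$, the optimal predictions are the points of $I_j$. At $e_0$, a prediction $v$ contributes the excess risk
\[
\tfrac12\big[(\tfrac12+\beta)|v-\sigma\alpha|+(\tfrac12-\beta)(|v+\sigma\alpha|-2\alpha)\big]\ge\beta|v-\sigma\alpha|,
\]
with equality when $|v|\le\alpha$. This proves (a).

The Kullback--Leibler divergence between $\mu^n_{S,+1}$ and $\mu^n_{S,-1}$ equals $n\beta\log\frac{1+2\beta}{1-2\beta}\le8n\beta^2=1/8$. Pinsker's inequality gives (b).

\subsection{Part (c)}

Throughout, $q$ exceeds a universal constant.

\medskip\noindent{\bf Step 1: a typical sample.} Let $N^-_{b,j}$ and $N^+_{b,j}$ count the points with input $x_{b,j}$ whose coin chose left and right, respectively. Both have mean $m/(4p)\in[q^{10}/8,q^{10}/2]$. Let $N_0^\pm$ count the points $(e_0,\pm\alpha)$. Their means are within $\sqrt n/16$ of $m/4$. Call the sample \emph{typical} if
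\[
|N^\pm_{b,j}-m/(4p)|\le q^{16/3}\ \text{ for all }b,j,\qquad |N_0^\pm-m/4|\le q^{1/3}\sqrt n.
\]
By the Chernoff and Hoeffding bounds, each of these $2p+2$ conditions fails with probability at most $2\exp(-\frac23q^{2/3})$. The sample is thus atypical with probability at most $n\exp(-\frac23q^{2/3})$.

Let $w$ be the ERM solution. We always have $\|w-h_a\|\le G/\lambda$, so its risk is at most $Q+\alpha+G^2/\lambda\le n$. Since $\log n\le\sqrt q$, atypical samples contribute at most $n^2\exp(-\frac23q^{2/3})\le e^{-\sqrt q}$ to the expected excess risk.

From now on the sample is typical. Put
\[
\eta=\frac1{\lambda m}\le16q^{-8},\qquad
\delta_{b,j}=\eta(N^-_{b,j}-N^+_{b,j}),\qquad \delta_0=\eta(N_0^--N_0^+).
\]
Using $\eta m=8pQ$ and $\alpha\ge\sqrt n\,q^{-15/2}/6$, we find
\begin{equation}\label{eq:counts}
\begin{aligned}
3Q\le\eta(N^-_{b,j}+N^+_{b,j})&\le5Q, &\qquad |\delta_{b,j}|&\le32q^{-8/3},\\
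\eta(N_0^-+N_0^+)&\ge2pQ, & |\delta_0|&\le32q^{-23/3}\sqrt n\le\alpha.
\end{aligned}
\end{equation}

\noindent{\bf Step 2: optimality conditions.} We can write
\[
w=h_a-\sum_{b,j}v_{b,j}x_{b,j}-v_0e_0.
\]
Each coefficient is $\eta$ times a sum of subgradients of the absolute loss, one for each sample point with the corresponding input. In particular, $|v_{b,j}|\le5Q$. The prediction at $e_0$ is
\[
w_0:=\ip w{e_0}=F-v_0,\qquad F=\gamma\sum_{b,j}c_jv_{b,j},\qquad |F|\le20\gamma pQ<2pQ.
\]
If $w_0>\alpha$, all subgradients at $e_0$ equal $1$. Then $v_0\ge2pQ$ and $w_0<0$, a contradiction. By symmetry, $|w_0|\le\alpha$.

\medskip\noindent{\bf Step 3: the predictions at $x_{b,j}$ are optimal.} Let $K_b=\sum_{\omega\in S_b}a_\omega\in\{0,\dots,Q-1\}$. Since the sets $S_b$ are disjoint,
\[
\hat y_{b,j}:=\ip w{x_{b,j}}=K_b-v_{b,j}-\xi_{b,j},\qquad
\xi_{b,j}=q^{-8}|S_b|\sum_{j'}v_{b,j'}+\gamma c_jw_0.
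\]
Here $|\xi_{b,j}|\le5q^{-7}Q^2+4\gamma\alpha=6q^{-3}$. If $\hat y_{b,j}$ were to the right of $I_j$, then \eqref{eq:counts} would give $v_{b,j}\ge3Q$, and so $\hat y_{b,j}<-1$. If it were to the left, then $v_{b,j}\le-3Q$, and so $\hat y_{b,j}>0$. Both are contradictions. Hence $\hat y_{b,j}\in I_j$, and these inputs contribute no excess risk.

\medskip\noindent{\bf Step 4: the coefficients compute $\chi$.} We drop the indices $b,j$ from $v$, $\delta$, $\xi$ and $\hat y$. Let $j\ge1$. Then $v=\delta$ if $\hat y$ is interior to $I_j$, $v\ge\delta$ if it is the right endpoint, and $v\le\delta$ if it is the left one. So $v-\delta$ lies in the normal cone of $I_j$ at $\hat y$. The same is trivially true for $j=0$, where $I_j$ is a point.

Let $\Pi_j$ be the projection onto $I_j$, and put $\zeta=\hat y+v-\delta=K_b-\xi-\delta$. The normal cone condition says that $v-\delta=\zeta-\Pi_j(\zeta)$. The map ${\rm id}-\Pi_j$ is $1$-Lipschitz and takes the value $(K_b-j+1)_+$ at $K_b$. Therefore
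\[
|v_{b,j}-(K_b-j+1)_+|\le|\xi|+2|\delta|\le70q^{-8/3}.
\]
Since $\chi(K_b)=\hat\sigma$ for all $b$, Eq.~\eqref{eq:relu} gives
\[
|F-\gamma J\hat\sigma|\le\gamma J\cdot4Q\cdot70q^{-8/3}\le\gamma J/4.
\]
As $\gamma J=4\alpha$, it follows that $\hat\sigma F\ge3\alpha$.

\medskip\noindent{\bf Step 5: the prediction at $e_0$.} Suppose that $\hat\sigma=+1$; the other case is symmetric. If $w_0<\alpha$, every point $(e_0,\alpha)$ has subgradient $-1$, so $v_0\le\delta_0\le\alpha$. Then $w_0=F-v_0\ge2\alpha$, a contradiction. With Step 2, this shows that $w_0=\hat\sigma\alpha$.

On a typical sample, the excess risk is therefore exactly $\beta|\hat\sigma\alpha-\sigma\alpha|=2\Delta\mathbf 1\{\hat\sigma\ne\sigma\}$. Together with Step 1, this proves (c). \qed

\end{document}
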